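# When noise-boosted M-estimation reaches the Cramér–Rao bound: an exact criterion and a sharp tail threshold under symmetric noise

Claude

*Autonomous unpublished manuscript*

We determine how far injected noise can lower the asymptotic variance of an M-estimator with a bounded odd score, when the background noise is symmetric with finite Fisher information. The sufficient small-noise criterion of Zhang *et al.* is replaced by a necessary and sufficient one, which covers symmetric injected noise of any shape and intensity. For every nonzero compactly supported score, including the bisquare with any fixed threshold, injected noise brings the variance arbitrarily close to the Cramér–Rao lower bound in every such background. If the background has a smooth power tail of index $0<\alpha<2$, and the score has no spectral gap and behaves like $|x|^{-\beta}$ with $0\le\beta\le1$, this is possible if and only if $\alpha+2\beta\ge2$. For the bisquare in a smooth power-tailed background, the least excess variance with noise amplitude $L$ has exact order $L^{-2-\alpha}$. Finally, for nondegenerate i.i.d. regressors with finite fourth moments, a one-pass algorithm that learns the injected noise converges with probability one and attains the least variance, whenever that variance is finite.

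**Keywords:** noise-boosted M-estimation, stochastic resonance, Cramér–Rao lower bound, sequential estimation

**PACS:** 02.50.–r, 02.50.Fz, 05.40.–a, 05.40.Ca

## 1. Introduction

Measurements in physics and signal processing are often disturbed by rare, large impulses. M-estimators limit their influence by passing each residual through a bounded score function.[1] This protection usually costs efficiency, since the Cramér–Rao lower bound (CRLB) is met only when the score is proportional to that of the maximum likelihood estimator (MLE). Tuning a threshold does not in general close the gap. Feng *et al.*[2] solved the optimization over all monotone scores, and found that the best efficiency in Cauchy noise is about $0.878$.

Stochastic resonance suggests keeping the nonlinearity fixed and adding noise to its input. Improvability conditions and optimal noises have been studied for detectors,[3] estimators,[4] and quantizer arrays.[5] Pan *et al.* showed that injected noise can raise the efficiency of M-estimators of location,[6] and approximated the best noise density numerically.[7] This line of work connects optimal noise with deconvolution of the likelihood score. However, the formal deconvolution need not be a probability law, and for the bisquare it never is (Subsection 3.2).

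Recently, Zhang *et al.*[8] introduced sequential noise-boosted M-estimation. Their criterion theorem gives a sufficient condition for weak scale-family noise to lower the asymptotic variance. It does not decide the cases in which the condition fails, and it does not measure the possible gain. Their simulations come close to the MLE in some settings, and they ask whether the noise can be tuned by single stochastic gradient steps.

In this paper, we address these questions for bounded odd scores and symmetric backgrounds with finite Fisher information. Theorem 1 gives an exact criterion for a noise benefit. Theorem 2, the main result, shows that every score that is $O(1/|x|)$ and has no spectral gap can be boosted arbitrarily close to the CRLB. For such a score, noise is useless only if the estimator is already efficient. The same theorem gives the sharp threshold for slower power decay in smooth power-tailed backgrounds of index below two. Theorem 3 constructs noise for the bisquare that is optimal in order at each large amplitude, again for smooth power tails. Theorem 4 attains the least variance sequentially, for i.i.d. regressors and an unknown background.

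Several tools are borrowed. Convexity in the noise law is used in Refs. [3,4], and projection of the likelihood score onto a cone is used in Ref. [2]. For monotone scores, the negative part of Theorem 2 already follows from Ref. [2]. The positive part rests on Wiener's Tauberian theory,[9] and approximation by sums of translates without negative coefficients has been studied by Borodin and Konyagin.[10] The algorithm combines Fabian's ideas of recursive adaptation and correction of a pilot estimate[11,12] with score matching[13,14] and online gradient descent.[15] Adaptive efficiency is thus classical. The new point is when, and at what amplitude, it can be obtained from one fixed nonlinearity by adding noise.

## 2. Model and algorithm

### 2.1. Observation model and noise-boosted score

The observations are

$$x_n=\boldsymbol h_n^\top\boldsymbol\theta+\omega_n,\qquad \boldsymbol\theta\in\mathbb R^p. \tag{1}$$

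Throughout, the $\omega_n$ are i.i.d. with an even, absolutely continuous density $f$, and

$$I=E[s^2(\omega)]<\infty,\qquad s=-f'/f\ \text{ on }\{f>0\}. \tag{2}$$

In particular, $f'$ is integrable and $f$ vanishes at infinity. Let $\mathcal H$ be the Hilbert space of odd functions in $L^2(f\,\mathrm dx)$, with $\langle u,v\rangle=E[u(\omega)v(\omega)]$.

The score $\psi$ is always bounded, odd and Borel measurable. As in Ref. [8], injected noise $\eta$ with a symmetric law $\mu$ produces the boosted score

$$\psi_\mu(x)=E[\psi(x+\eta)]=(\psi*\mu)(x). \tag{3}$$

For the noise $\eta=\pm t$ we write $\psi_t(x)=[\psi(x+t)+\psi(x-t)]/2$. The asymptotic variance factor of the M-estimator is

$$\upsilon(\mu)=\frac{\|\psi_\mu\|^2}{\langle\psi_\mu,s\rangle^2}. \tag{4}$$

If $\psi_\mu$ is Lipschitz, integration by parts gives $\langle\psi_\mu,s\rangle=E[\psi_\mu'(\omega)]$, so Eq. (4) is the factor studied in Ref. [8]. We set $\upsilon(\mu)=\infty$ if the slope $\langle\psi_\mu,s\rangle$ is not positive. The CRLB reads $\upsilon(\mu)\ge1/I$, with equality exactly when $\psi_\mu$ is a positive multiple of $s$ in $\mathcal H$.

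Write $\upsilon_0$ for the factor without injected noise, and $\upsilon_*=\inf_\mu\upsilon(\mu)$. Let $\mathcal C\subset\mathcal H$ be the closed convex cone generated by the functions $\psi_t$, and let $s_*$ be the point of $\mathcal C$ nearest to $s$.

### 2.2. Sequential algorithm with learned noise

Fix a dense sequence $(t_j)$ in $[0,\infty)$. Let $b_j$ be the boosted score for the noise law $\frac12N(t_j,j^{-2})+\frac12N(-t_j,j^{-2})$, and put $J_n=\lceil\log(n+1)\rceil$.

The algorithm stores a pilot estimate $\bar{\boldsymbol\theta}$, nonnegative weights $v_j$, a matrix $\boldsymbol S$ and a vector $\boldsymbol y$. The pilot starts at any fixed point, and everything else starts at zero. At time $n$, set

$$\phi_n=\sum_jv_j[n-1]\,b_j,\qquad e_n=x_n-\boldsymbol h_n^\top\bar{\boldsymbol\theta}[n-1]. \tag{5}$$

Thus $\phi_n$ is a nonnegative multiple of a boosted score. The updates are

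$$\bar{\boldsymbol\theta}[n]=\bar{\boldsymbol\theta}[n-1]+n^{-9/10}\boldsymbol h_n\arctan e_n, \tag{6}$$

$$v_j[n]=\Pi_n\Big(v_j[n-1]-n^{-1/2}\big[\phi_n(e_n)b_j(e_n)-b_j'(e_n)\big]\Big),\quad j\le J_n, \tag{7}$$

$$\boldsymbol S[n]=\boldsymbol S[n-1]+\phi_n'(e_n)\boldsymbol h_n\boldsymbol h_n^\top, \tag{8}$$

$$\boldsymbol y[n]=\boldsymbol y[n-1]+\boldsymbol h_n\big[\phi_n'(e_n)\boldsymbol h_n^\top\bar{\boldsymbol\theta}[n-1]+\phi_n(e_n)\big]. \tag{9}$$

Here $\Pi_n$ clips to $[0,J_n]$, and $v_j[n]=0$ for $j>J_n$. The output is $\hat{\boldsymbol\theta}[n]=\boldsymbol S[n]^{-1}\boldsymbol y[n]$, or the pilot if $\boldsymbol S[n]$ is singular. The algorithm stores $O(p^2+\log n)$ numbers and does not use $f$. It differs from the reweighted recursion of Ref. [8], about which we make no convergence claim.

### 2.3. Discriminant, efficiency and convergence analysis

The sufficient condition of Ref. [8] is

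$$E[\psi\psi'']E[\psi']-E[\psi''']E[\psi^2]<0, \tag{10}$$

with all functions evaluated at $\omega$. The following theorem gives the exact condition.

**Theorem 1** (i) We have $\upsilon_*=1/\|s_*\|^2$, and this infimum is approached by finitely supported noises. In particular, $\upsilon_*=1/I$ if and only if $s\in\mathcal C$.

(ii) Suppose that $\langle\psi,s\rangle>0$. Some symmetric noise satisfies $\upsilon(\mu)<\upsilon_0$ if and only if

$$\Phi(t):=\langle\psi,\psi_t\rangle\langle\psi,s\rangle-\langle\psi_t,s\rangle\|\psi\|^2<0\quad\text{for some }t>0. \tag{11}$$

In that case, a noise taking only the values $0$ and $\pm t$ is beneficial.

**Proof** See Appendix A.

If $\psi$ has three bounded continuous derivatives, then $\Phi(0)=\Phi'(0)=0$ and Eq. (10) says that $\Phi''(0)<0$. The earlier criterion therefore examines Eq. (11) only near the origin.

We next ask when the gain is the largest possible. We say that $\psi$ has *no spectral gap* if its distributional Fourier transform vanishes on no open interval. A compactly supported score that is not zero almost everywhere has this property, because its transform is analytic.

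We say that $f$ has a *smooth power tail of index* $\alpha>0$ if it is infinitely differentiable and, for positive constants $c$ and $C_k$,

$$f(x)\ge c(1+|x|)^{-1-\alpha},\qquad |f^{(k)}(x)|\le C_k(1+|x|)^{-1-\alpha-k}\quad(k\ge0). \tag{12}$$

This covers Student laws with $\alpha$ degrees of freedom, including the Cauchy law, and symmetric $\alpha$-stable laws with $\alpha<2$.[16] It implies $(\log f)^{(k)}(x)=O((1+|x|)^{-k})$ for $k\ge1$.

**Theorem 2** Let $\psi$ have no spectral gap.

(i) Suppose that $\psi(x)=O(|x|^{-\beta})$ for some $0<\beta\le1$, and that

$$\liminf_{L\to\infty}L^{-2\beta}E[\min(\omega^2,L^2)]<\infty. \tag{13}$$

Then $\mathcal C=\mathcal H$ and $\upsilon_*=1/I$. Hence some noise is beneficial unless $\psi$ is already a positive multiple of $s$. When $\beta=1$, Eq. (13) holds for every $f$.

(ii) Suppose that $f$ has a smooth power tail of index $0<\alpha<2$, and that

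$$\psi(x)=\kappa x^{-\beta}+O(x^{-1-\tau})\quad(x\to+\infty) \tag{14}$$

for some $\kappa,\tau>0$ and $0\le\beta\le1$. Then

$$\upsilon_*=1/I\quad\Longleftrightarrow\quad\alpha+2\beta\ge2. \tag{15}$$

**Proof** See Appendix B.

The obstacle to deconvolution is that a noise density must be nonnegative. An odd score that decays quickly enough is almost annihilated by convolution with a wide, flat plateau. Adding such a plateau can therefore remove the negative part of a signed density at little cost, and rescaling to unit mass leaves Eq. (4) unchanged. Equation (15) locates the decay rate below which no choice of noise closes the gap.

This mechanism calls for wide noise. The next theorem quantifies the width for the bisquare score $\psi(x)=x(1-x^2/\gamma^2)_+^2$.

**Theorem 3** Let $\psi$ be the bisquare with any fixed $\gamma>0$, and let $f$ have a smooth power tail of index $\alpha>0$. There are $c,C>0$ such that, for all large $L$,

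$$cL^{-2-\alpha}\le\inf_{\mu([-L,L])=1}\upsilon(\mu)-\frac1I\le CL^{-2-\alpha}. \tag{16}$$

The upper bound is achieved by the density given by Eqs. (C2) and (C3). Its boosted score is exactly a positive multiple of $s$ on $|x|\le L/2-\gamma$.

**Proof** See Appendix C.

Finally, the infimum $\upsilon_*$ is achieved by a sequential estimator, whether or not it equals the CRLB.

**Theorem 4** Let the $\boldsymbol h_n$ be i.i.d. and independent of the background noise, with $E|\boldsymbol h_1|^4<\infty$ and $\boldsymbol R=E[\boldsymbol h_1\boldsymbol h_1^\top]$ positive definite. If $\upsilon_*<\infty$, the estimate defined by Eqs. (5)–(9) converges to $\boldsymbol\theta$ with probability one, and

$$\sqrt n\,(\hat{\boldsymbol\theta}[n]-\boldsymbol\theta)\xrightarrow{d}N(0,\upsilon_*\boldsymbol R^{-1}). \tag{17}$$

Under the conditions of Theorem 2(i), this covariance is the CRLB $(I\boldsymbol R)^{-1}$.

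**Proof** See Appendix D.

## 3. Results for specific scores

### 3.1. Comparison of the exact criterion and the small-noise discriminant

Take standard Cauchy background noise, so that $s(x)=2x/(1+x^2)$ and $1/I=2$.

First let $\psi(x)=x/(\gamma^2+x^2)$, and put $a=1+\gamma$. Residue calculus gives

$$\langle\psi_t,s\rangle=\operatorname{Re}\frac1{(a-\mathrm it)^2},\qquad\langle\psi,\psi_t\rangle=\operatorname{Re}\frac1{a(a-\mathrm it)(2\gamma-\mathrm it)}.$$

Consequently,

$$\upsilon_0=\frac{(1+\gamma)^2}{2\gamma},\qquad\frac{\Phi''(0)}{\|\psi\|^2\langle\psi,s\rangle}=\frac{(\gamma-1)(5\gamma+1)}{2\gamma^2(1+\gamma)^2}.$$

Condition (10) fails for every $\gamma>1$. However, the transform of $\psi$ is a multiple of $\operatorname{sgn}(\xi)\mathrm e^{-\gamma|\xi|}$, so Theorem 2(i) gives $\upsilon_*=2$. The small-noise discriminant can thus miss a variance reduction by an arbitrarily large factor.

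The exact criterion can also rule out every symmetric noise. For the Huber score $\psi(x)=\max(-1,\min(x,1))$, we have $\langle\psi,s\rangle=1/2$ and $\|\psi\|^2=2/\pi$. On $(0,\infty)$, the function $q=\psi/2-2s/\pi$ changes sign once, from negative to positive, at a point $x_0>2$. Hence the even function $Q(x)=\int_x^\infty qf$ increases on $[0,x_0]$ and then decreases to zero. Integration by parts gives

$$\Phi(t)=\int_{t-1}^{t+1}Q(x)\,\mathrm dx.$$

Since $\Phi(0)=0$, we obtain $Q>0$ on $[1,\infty)$ and $\int_y^1Q\ge0$ for $0\le y\le1$. Thus $\Phi(t)\ge0$ for $t\ge1$. On $[0,1]$ we have $\Phi'(t)=Q(1+t)-Q(1-t)\ge0$. Therefore $\upsilon_*=\upsilon_0=8/\pi$.

### 3.2. Comparison of noise-boosted M-estimation and the MLE

For the bisquare, $\upsilon_*=1/I$ for every threshold and every background satisfying Eq. (2). No single noise attains this value. Indeed, $\psi_\mu$ is Lebesgue integrable, whereas $s$ is not integrable on any component of $\{f>0\}$, because $\log f\to-\infty$ at its ends. Numerical optimization of the noise for the bisquare[7,8] is therefore a search for an unattained infimum. Theorem 4 reaches it by letting the noise change with time.

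The threshold (15) is illustrated by the scores $x(\gamma^2+x^2)^{-(1+\beta)/2}$ with $0\le\beta\le1$. They satisfy Eq. (14). They have no spectral gap, being positive mixtures of the functions $x\mathrm e^{-\lambda x^2}$, whose sine transforms are positive on $(0,\infty)$. In Cauchy noise they can approach the MLE exactly when $\beta\ge1/2$. In the stable noise with $\alpha=1.2$ used in Ref. [8], the condition is $\beta\ge0.4$.

## 4. Conclusion

For bounded odd scores and symmetric backgrounds with finite Fisher information, we obtained an exact criterion for a noise benefit and identified the least variance that noise can produce. This variance is the CRLB for every nonzero compactly supported score. For the power-law scores and backgrounds of Theorem 2(ii), it is the CRLB precisely when $\alpha+2\beta\ge2$. Under the design conditions of Theorem 4, a stochastic gradient update of the noise law attains it in one pass.

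Some problems remain. As in Ref. [8], the boosted score is an exact expectation over the injected noise, and the cost of replacing it by finitely many noise samples is not treated here. Theorem 4 is asymptotic, and finite-sample bounds would be needed to choose $J_n$ and $t_j$ well.

## Appendix A: Exact criterion for a noise benefit

If $q\in\mathcal H$ satisfies $\langle q,\psi_t\rangle\ge0$ for all $t$, Fubini's theorem gives $\langle q,\psi_\mu\rangle\ge0$. By separation of closed convex cones, every $\psi_\mu$ lies in $\mathcal C$. The projection $s_*$ satisfies

$$\langle s-s_*,u\rangle\le0\quad(u\in\mathcal C),\qquad\langle s-s_*,s_*\rangle=0. \tag{A1}$$

Hence $\langle\psi_\mu,s\rangle\le\|\psi_\mu\|\|s_*\|$, and $\upsilon_*\ge1/\|s_*\|^2$. If $s_*\ne0$, approximate it by finite nonnegative combinations of the $\psi_t$. These are multiples of boosted scores with finitely supported noise, and their variance factors tend to $1/\|s_*\|^2$. Since $\|s_*\|^2=I-\|s-s_*\|^2$, part (i) follows.

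If $\Phi\ge0$, integration against $\mu$ and the Cauchy–Schwarz inequality give

$$\langle\psi_\mu,s\rangle\|\psi\|^2\le\langle\psi,\psi_\mu\rangle\langle\psi,s\rangle\le\|\psi\|\|\psi_\mu\|\langle\psi,s\rangle,$$

so $\upsilon(\mu)\ge\upsilon_0$. Conversely, for $\mu_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon(\delta_t+\delta_{-t})/2$,

$$\frac{\mathrm d}{\mathrm d\varepsilon}\log\upsilon(\mu_\varepsilon)\Big|_{\varepsilon=0}=\frac{2\Phi(t)}{\|\psi\|^2\langle\psi,s\rangle}.$$

This proves part (ii). ∎

## Appendix B: Attainability of the CRLB and the tail threshold

Fix an even smooth function $0\le\chi\le1$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\chi_L(x)=\chi(x/L)$. Constants $c,C>0$ may change from line to line, but do not depend on $L$.

### B.1. Proof of Theorem 2(i)

By separation, it suffices to show that any $q\in\mathcal H$ with $T(t):=\langle q,\psi_t\rangle\ge0$ for all $t$ is zero. The function $g=qf$ is odd and integrable. Hence $T(t)=\int g(x)\psi(x+t)\,\mathrm dx$, and $T$ is continuous. By Fubini's theorem,

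$$\int T(t)\chi_L(t)\,\mathrm dt=\langle q,\psi*\chi_L\rangle. \tag{B1}$$

Since $\psi$ is odd,

$$(\psi*\chi_L)(x)=\int_0^\infty\psi(y)\,[\chi_L(y-x)-\chi_L(y+x)]\,\mathrm dy.$$

Since $\chi_L'$ is odd, the bracket has absolute value

$$\Big|\int_0^x[\chi_L'(z+y)-\chi_L'(z-y)]\,\mathrm dz\Big|\le C|x|\,y\,L^{-2}.$$

For $|x|\le2L$, only $y\le3L$ contributes, which gives the bound $C|x|L^{-\beta}$. For $|x|>2L$, the convolution runs over an interval of length $2L$ on which $|\psi|\le CL^{-\beta}$. In both cases,

$$|(\psi*\chi_L)(x)|\le CL^{-\beta}\min(|x|,L). \tag{B2}$$

By Eq. (13), the functions $\psi*\chi_L$ are bounded in $\mathcal H$ along a sequence $L\to\infty$. They also tend to zero locally uniformly. Compactly supported functions are dense in $\mathcal H$, so the convergence to zero is weak along this sequence. Fatou's lemma in Eq. (B1) now gives $\int T=0$. Thus $T\equiv0$, that is, $g*\psi=0$.

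We use the following result (Theorem 9.3 of Ref. [9]): if $g\in L^1$, $\psi\in L^\infty$ and $g*\psi=0$, then $\hat g$ vanishes on the support of the distribution $\hat\psi$. That support is $\mathbb R$, so $g=0$ and $q=0$. Hence $\mathcal C=\mathcal H$, and Theorem 1(i) applies. ∎

### B.2. Proof of Theorem 2(ii)

Equation (12) gives $E[\min(\omega^2,L^2)]=O(L^{2-\alpha})$. If $\alpha+2\beta\ge2$, then $\beta>0$ and part (i) applies.

Now let $\alpha+2\beta<2$, so that $\beta<1$. We may assume $\kappa=1$ and $\tau<1-\beta$. Write $\psi=P+r$, where $P(x)=\operatorname{sgn}(x)|x|^{-\beta}$. Then $r\in L^1$, and $|r(x)|\le C|x|^{-1-\tau}$ for $|x|\ge1$. We use the notation

$$[g,u](t)=\int g(x)u(x+t)\,\mathrm dx,\qquad D_\lambda g(x)=\lambda^{\beta-1}g(x/\lambda),\qquad W(t)=(1+|t|)^{-1-\tau}.$$

Homogeneity of $P$ gives $[D_\lambda g,P](t)=[g,P](t/\lambda)$.

*Step 1: a test function for the pure power.* Let $g_0(x)=\operatorname{Im}(1-\mathrm ix)^{\beta-2}$. It is odd, and $|g_0(x)|\le C|x|(1+|x|)^{\beta-3}$. For $z=1+\mathrm it$ and $w=\pm\mathrm i$,

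$$\int_0^\infty y^{-\beta}(z+wy)^{\beta-2}\,\mathrm dy=\left[\frac{y^{1-\beta}(z+wy)^{\beta-1}}{(1-\beta)z}\right]_0^\infty=\frac{w^{\beta-1}}{(1-\beta)z}.$$

Subtracting the case $w=\mathrm i$ from the case $w=-\mathrm i$ and taking imaginary parts yields

$$[g_0,P](t)=\frac{2\cos(\pi\beta/2)}{(1-\beta)(1+t^2)}.$$

Put $g=\int_1^\infty\lambda^{-2-\tau}D_\lambda g_0\,\mathrm d\lambda$. For $\lambda\ge1$ we have $|D_\lambda g_0(x)|\le C\lambda|x|(1+|x|)^{\beta-3}$. Therefore

$$|g(x)|\le C|x|(1+|x|)^{\beta-3}\le CW(x),\qquad[g,P](t)\ge cW(t), \tag{B3}$$

where the lower bound comes from the range $\lambda\ge\max(1,|t|)$.

*Step 2: absorbing the remainder.* Let $g_L=D_Lg$ with $L\ge1$. We claim that

$$|[g_L,r](t)|\le L^{\beta-1}\int\Big|g\Big(\frac{y-t}L\Big)r(y)\Big|\,\mathrm dy\le CL^{\beta-1}W(t/L).$$

For $|t|\le2L$, the integral is at most $\|g\|_\infty\|r\|_{L^1}$. For $|t|>2L$, the range $|y|\le|t|/2$ contributes at most $CW(t/L)\|r\|_{L^1}$. The remaining range contributes at most $C|t|^{-1-\tau}L\|g\|_{L^1}\le CW(t/L)$. This proves the claim.

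Since $L^{\beta-1}\to0$, for all large $L$ and all $t$ we have

$$[g_L,\psi](t)\ge cW(t/L)\ge cW(t). \tag{B4}$$

*Step 3: separation.* The function $s$ is not a multiple of $x$. Hence there is an odd $\zeta\in C_c^\infty$ with $\int x\zeta=0$ and $\int\zeta s\ne0$. The two vanishing moments of $\zeta$ give $[\zeta,P](t)=O((1+|t|)^{-2-\beta})$, and the decay of $r$ gives $|[\zeta,r]|\le CW$. By Eq. (B4), there is a constant $C_0$ such that $|[\zeta,\psi]|\le C_0[g_L,\psi]$ for all large $L$.

At infinity, $g_L^2/f=O(|x|^{\alpha+2\beta-3})$, which is integrable because $\alpha+2\beta<2$. The two functionals

$$u\mapsto\int(C_0g_L\pm\zeta)\,u\,\mathrm dx$$

are therefore continuous on $\mathcal H$. They are nonnegative at every $\psi_t$, and hence on $\mathcal C$. If $s\in\mathcal C$, the bound $|s(x)|\le C/|x|$ and Eq. (B3) would give

$$0<\Big|\int\zeta s\Big|\le C_0\int g_Ls\le CL^{\beta-1}\int\frac{|g(y)|}{|y|}\,\mathrm dy\longrightarrow0.$$

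Thus $s\notin\mathcal C$, and $\upsilon_*>1/I$. ∎

## Appendix C: Order-optimal noise of bounded amplitude

Rescale so that $\gamma=1$. Whenever $\upsilon(\mu)<\infty$,

$$I-1/\upsilon(\mu)=\min_{a\in\mathbb R}\|s-a\psi_\mu\|^2. \tag{C1}$$

*Lower bound.* If $\mu$ is supported in $[-L,L]$, then $\psi_\mu$ vanishes beyond $L+1$. By the Cauchy–Schwarz inequality, the right side of Eq. (C1) is at least

$$\int_{L+1}^\infty\frac{f'^2}f\ge\frac{f(L+1)^2}{\int_{L+1}^\infty f}\ge cL^{-2-\alpha}.$$

Since $\upsilon-1/I\ge(I-1/\upsilon)/I^2$, the lower bound follows.

*Signed deconvolution.* We have $\psi=-K'$, where $K(x)=(1-x^2)_+^3/6$. Let $K_0=\int K$. Direct integration gives $\hat K(\xi)=16B(\xi)/\xi^4$, with

$$B(\xi)=\Big(1-\frac{15}{\xi^2}\Big)\cos\xi+\Big(\frac{15}{\xi^3}-\frac6\xi\Big)\sin\xi.$$

The positive zeros $\xi_1<\xi_2<\cdots$ are simple, because $B''+(1-12/\xi^2)B=0$. Also, $B-\cos$ and its first two derivatives are $O(1/\xi)$. Hence there is $d>0$ with the following properties:

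- The intervals $U_j=[\xi_j-d,\xi_j+d]$ are disjoint and lie in $[\xi_1/2,\infty)$.
- The functions $(\xi-\xi_j)/B(\xi)$ are bounded in $C^1(U_j)$, uniformly in $j$.
- $|B|$ is bounded away from zero on the rest of $[\xi_1/2,\infty)$.

Put $\ell=\log f$ and $u=\ell-K*\ell/K_0$. Since $K$ is even, Taylor's formula gives $u^{(k)}(x)=O((1+|x|)^{-2-k})$ for all $k\ge0$. Thus $u\in L^1$, and $(1+|x|)u^{(k)}\in L^1$ for $k\ge1$. It follows that $\hat u$ is bounded, and that $\hat u$ and $\hat u'$ decay faster than any power on $[\xi_1/2,\infty)$. Define

$$m(x)=\frac{\ell(x)}{K_0}+\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\hat u(\xi)}{\hat K(\xi)}\cos(\xi x)\,\mathrm d\xi. \tag{C2}$$

The principal value is taken by deleting the $\varepsilon$-neighbourhoods of all $\xi_j$ and letting $\varepsilon\to0$.

Outside $\bigcup_jU_j$, the ratio $\hat u/\hat K$ is integrable. On $U_j$ it equals $q_j(\xi)/(\xi-\xi_j)$, where $\sum_j\|q_j\|_{C^1(U_j)}<\infty$. Subtract the constant $q_j(\xi_j)$ from $q_j$ and use the boundedness of the sine integral. This shows that the contribution of $U_j$ converges as $\varepsilon\to0$, locally uniformly in $x$, and is at most $C\|q_j\|_{C^1(U_j)}$ for all $x$ and $\varepsilon$.

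The second term of Eq. (C2) is therefore even, bounded and continuous. By dominated convergence and Fourier inversion, its convolution with $K$ is $u$. Hence $K*m=\ell$, and

$$\psi*m=s,\qquad m(x)=-\frac{1+\alpha}{K_0}\log(1+|x|)+O(1).$$

*Making the density nonnegative.* Set

$$M_L=-\min_{|x|\le L}m(x),\qquad m_L=(m+M_L)\chi_L,\qquad f_\eta=m_L\Big/\!\int m_L. \tag{C3}$$

For large $L$, $f_\eta$ is an even probability density on $[-L,L]$. The logarithmic form of $m$ shows that $|m+M_L|\le C$ on $L/4\le|x|\le2L$. Since $\int\psi=0$, we have $\psi*(m+M_L)=s$, and so

$$(\psi*m_L)(x)-\chi_L(x)s(x)=\int_{-1}^1\psi(y)\,[m(x-y)+M_L]\,[\chi_L(x-y)-\chi_L(x)]\,\mathrm dy.$$

The right side vanishes unless $L/2-1<|x|<L+1$, where it is $O(1/L)$. As $s(x)=O(1/|x|)$, the difference $\psi*m_L-s$ is zero on $|x|\le L/2-1$ and uniformly $O(1/L)$ elsewhere. Thus

$$\|\psi*m_L-s\|^2\le CL^{-2}\Pr(|\omega|>L/2-1)\le CL^{-2-\alpha}.$$

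The slope is positive for large $L$, and Eq. (C1) gives the upper bound. ∎

## Appendix D: Convergence analysis of the sequential algorithm

Let $E_{n-1}$ denote expectation given the first $n-1$ pairs $(\boldsymbol h_k,\omega_k)$. Put $\boldsymbol u_n=\bar{\boldsymbol\theta}[n]-\boldsymbol\theta$ and $z_n=\boldsymbol h_n^\top\boldsymbol u_{n-1}$, so that $e_n=\omega_n-z_n$. The symbol $\Lambda_n$ denotes a constant times a fixed power of $J_n$, and may change between occurrences. Gaussian smoothing gives $\|b_j^{(i)}\|_\infty\le Cj^i$ for $i=0,1,2$, so $\|\phi_n^{(i)}\|_\infty\le\Lambda_n$.

We use two standard facts. First, a martingale whose $k$-th increment has second moment at most $\Lambda_k$ is $o(n)$ almost surely (a.s.). The second is the Robbins–Siegmund lemma:[17] if $Y_n,A_n,B_n\ge0$ are adapted, $E_{n-1}Y_n\le Y_{n-1}+A_{n-1}-B_{n-1}$, and $\sum A_n<\infty$ a.s., then $Y_n$ converges and $\sum B_n<\infty$ a.s.

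*Step 1: the pilot.* The function $M(z)=E[\arctan(\omega+z)]$ is odd, with a positive continuous derivative. Let $G(\boldsymbol u)=E[\boldsymbol h^\top\boldsymbol u\,M(\boldsymbol h^\top\boldsymbol u)]$. Choose $\rho$ so that $E[\boldsymbol h\boldsymbol h^\top1_{|\boldsymbol h|\le\rho}]$ is positive definite. Restricting to $|\boldsymbol h|\le\rho$ gives $G(\boldsymbol u)\ge c|\boldsymbol u|^2$ for $|\boldsymbol u|\le1$. Since $G$ increases along rays, $G(\boldsymbol u)\ge c\min(|\boldsymbol u|^2,1)$ everywhere.

Equation (6) gives

$$E_{n-1}|\boldsymbol u_n|^2\le|\boldsymbol u_{n-1}|^2-2n^{-9/10}G(\boldsymbol u_{n-1})+Cn^{-9/5}.$$

The lemma yields $\boldsymbol u_n\to0$ a.s. For $Y_n=n^{3/4}|\boldsymbol u_n|^2$, the same inequality gives

$$E_{n-1}Y_n\le Y_{n-1}+\big[n^{-1/4}|\boldsymbol u_{n-1}|^2-2n^{-3/20}G(\boldsymbol u_{n-1})\big]_++Cn^{-21/20}.$$

The positive part is eventually zero a.s. A second application of the lemma gives $|\boldsymbol u_n|^2=O(n^{-3/4})$ a.s.

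For every $\sigma>1$, the series $\sum_k\Lambda_kk^{-\sigma}(1+|\boldsymbol h_k|^3)$ has finite expectation. Kronecker's lemma therefore gives, a.s.,

$$\sum_{k\le n}\Lambda_k(1+|\boldsymbol h_k|^3)|\boldsymbol u_{k-1}|=o(n),\qquad\sum_{k\le n}\Lambda_k|\boldsymbol h_k|^3|\boldsymbol u_{k-1}|^2=o(\sqrt n). \tag{D1}$$

*Step 2: the learned score.* The map $t\mapsto\psi_t$ is bounded and continuous into $\mathcal H$, because translation is continuous in $L^2_{\rm loc}$ and $f$ is bounded and integrable. Hence $b_j\to\psi_t$ along any subsequence with $t_j\to t$. The closed convex cone generated by the $b_j$ is thus $\mathcal C$.

Let $F(\boldsymbol v)=\frac12\|\sum_jv_jb_j-s\|^2$ and

$$\boldsymbol\Gamma_k(x)=\big(\phi_k(x)b_j(x)-b_j'(x)\big)_{j\le J_k}.$$

The size and the Lipschitz constant of $\boldsymbol\Gamma_k$ are at most $\Lambda_k$. By integration by parts, $E_{k-1}\boldsymbol\Gamma_k(\omega_k)$ is the gradient of $F$ at $\boldsymbol v[k-1]$ in the first $J_k$ coordinates.

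Fix a finitely supported $\boldsymbol w\ge0$. It lies in $[0,J_k]^{J_k}$ for all $k\ge k_0$. Since clipping is nonexpansive, the numbers $d_k=|\boldsymbol v[k]-\boldsymbol w|^2\le\Lambda_k$ satisfy

$$2\boldsymbol\Gamma_k(e_k)\cdot(\boldsymbol v[k-1]-\boldsymbol w)\le\sqrt k\,(d_{k-1}-d_k)+\Lambda_k/\sqrt k\qquad(k\ge k_0).$$

By summation by parts, the sum of the right side up to $n$ is at most $\Lambda_n\sqrt n$. On the left, replacing $e_k$ by $\omega_k$ changes the sum by $o(n)$, by Eq. (D1). Replacing $\boldsymbol\Gamma_k(\omega_k)$ by its conditional mean changes it by a martingale that is also $o(n)$. Convexity of $F$ now gives

$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}F(\boldsymbol v[k-1])\le F(\boldsymbol w)\quad\text{a.s.}$$

Take a countable family of $\boldsymbol w$ along which $F(\boldsymbol w)\to\frac12\|s_*-s\|^2$. By Eq. (A1), $\|\phi-s\|^2\ge\|s_*-s\|^2+\|\phi-s_*\|^2$ for $\phi\in\mathcal C$. Therefore

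$$\frac1n\sum_{k\le n}\|\phi_k-s_*\|^2\to0\quad\text{a.s.} \tag{D2}$$

*Step 3: the estimate.* In the sum defining $\boldsymbol S[n]$, replacing $e_k$ by $\omega_k$ costs $o(n)$ by Eq. (D1). The resulting terms have conditional means $\langle\phi_k,s\rangle\boldsymbol R$ and second moments at most $\Lambda_k$. By Eqs. (D2) and (A1),

$$\boldsymbol S[n]/n\to\|s_*\|^2\boldsymbol R\quad\text{a.s.} \tag{D3}$$

The limit is invertible because $\upsilon_*<\infty$. Next, Taylor's formula and Eq. (D1) give, a.s.,

$$\boldsymbol y[n]-\boldsymbol S[n]\boldsymbol\theta=\sum_{k\le n}\boldsymbol h_k[\phi_k(e_k)+\phi_k'(e_k)z_k]=\sum_{k\le n}\boldsymbol h_ks_*(\omega_k)+\boldsymbol N_n+o(\sqrt n), \tag{D4}$$

where $\boldsymbol N_n=\sum_{k\le n}\boldsymbol h_k(\phi_k-s_*)(\omega_k)$.

Each $\phi_k-s_*$ is odd and determined by the past, so $\boldsymbol N_n$ is a martingale, and it is $o(n)$ a.s. Its total conditional variance is $V_n=\operatorname{tr}\boldsymbol R\sum_{k\le n}\|\phi_k-s_*\|^2$, which is $o(n)$ a.s. by Eq. (D2). Stopping the martingale just before $V_k$ exceeds $\varepsilon^3n$ gives

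$$\Pr(|\boldsymbol N_n|>\varepsilon\sqrt n)\le\varepsilon+\Pr(V_n>\varepsilon^3n).$$

Thus $\boldsymbol N_n/\sqrt n\to0$ in probability.

The vectors $\boldsymbol h_ks_*(\omega_k)$ are i.i.d., with mean zero and covariance $\|s_*\|^2\boldsymbol R$. The strong law of large numbers and Eqs. (D3) and (D4) give $\hat{\boldsymbol\theta}[n]\to\boldsymbol\theta$ a.s. The central limit theorem gives the limiting covariance $\|s_*\|^{-2}\boldsymbol R^{-1}=\upsilon_*\boldsymbol R^{-1}$. ∎
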